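# Dual decision rules without linear conditional expectations

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual linear decision rule bound of Kuhn, Wiesemann and Georghiou requires, in multistage problems, that the data have linear conditional expectations. In robust optimization the modeller may choose the distribution, but even a parallelepiped in $\mathbb R^3$ need not be the support of any such distribution. We ask which dual rules respect non-anticipativity on an arbitrary uncertainty set, and how much they can certify. We consider linear problems with deterministic costs and constraint matrices, whose right-hand sides are affine in a parameter from a convex body $\Xi\subset\mathbb R^d$, $d\ge2$. Each decision observes a linear function of this parameter, which covers multistage and decentralized problems. Using dual rules that are linear in a score function, we show that the linear decision rule problem over the *reflected* set $-\Xi/d$, taken about the centroid, is a lower bound for every such robust problem. Similar bounds hold for stochastic programs with dependent log-concave data. We then determine, up to translation, all convex bodies that can replace $-\Xi/d$. They are described by an anisotropic Cheeger constant, and $-\Xi/d$ is the only one of maximal volume. Consequently, the factor by which $\Xi$ must be shrunk before linear rules match all policies in all such robust problems equals $d$ exactly when $\Xi$ is centrally symmetric. By a recent estimate of Bizeul it is always $O(d\ln d)$, and with non-nested observations the simplex attains this order.

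**Keywords** Linear decision rules · robust optimization · multistage stochastic programming · error bounds · Cheeger constant

## 1 Introduction

Linear decision rules turn dynamic decision problems under uncertainty into tractable conic programs [3], at the price of a possibly large loss of optimality. Kuhn, Wiesemann and Georghiou [11] estimate this loss by also restricting the *dual* decisions to be linear. Their multistage bound [11, Theorem 3] assumes that the conditional expectation of the data given the past is linear in the past. Lin and Bitar [13] extend the method to decentralized control and secure the same property by assuming an elliptical distribution. Two-stage and Lagrangian decision rules [7, 8] are more flexible, but their bounding problems are themselves two-stage problems.

For robust problems, [11] proposes to choose a distribution on the uncertainty set freely. On a rectangular set, any product distribution has linear conditional expectations. On a set that couples the stages, there may be no suitable distribution with full support, as Section 5 shows. This raises the question that we study here. *Which dual decision rules are compatible with non-anticipativity on every uncertainty set, and what is the most that they can certify?*

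A priori guarantees for linear decision rules have mostly relied on sign restrictions. Bertsimas and Goyal [4] prove a square-root cost ratio for two-stage problems with nonnegative data, and Thomä, Walther and Schiffer [19] give guarantees for piecewise affine policies in multistage problems of this type. Without sign restrictions, Leclère [12] characterizes when affine recourse is universally exact in two-stage problems, and he exhibits a ratio of $d$ on the cross-polytope. If all recourse decisions see the whole parameter, a loss of at most $d$ on symmetric sets follows from a standard Auerbach basis argument, and an analogous constant is known in matrix convexity [15]. That argument mixes the decisions of different scenarios and does not in general preserve non-anticipativity.

Our dual rules are linear in a score function rather than in the data. For problems with deterministic costs and constraint matrices, affine right-hand sides and linear observations, they have the following properties.

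- They respect every linear observation structure. The resulting lower bound is the *primal* linear decision rule problem over a smaller set. For robust problems this set can be taken to be $-\Xi/d$, so that no moments beyond the centroid are needed. Stochastic programs with log-concave densities are covered as well (Theorem 1).
- They are complete. If the linear decision rule problem over a convex body $Z$ is a lower bound for all robust problems on $\Xi$, then a score proves this for a translate of $Z$. Such a translate exists if and only if a Cheeger constant $h(\Xi,Z)$ is at most one (Theorem 2).
- They determine the worst-case loss of linear decision rules on each convex body. The loss is exactly $d$ on every symmetric body, for any number of stages. Over all bodies and observation structures, its maximum is of order $d\ln d$ (Theorem 3).

Unlike [11], we do not cover random cost coefficients or expectation constraints. We also leave open whether the logarithm is needed when the observations are nested.

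Several tools are borrowed. The score identity is integration by parts in the manner of Stein [17], and linearizing a map by averaging its derivative goes back to Lindenstrauss [14]. Anisotropic Cheeger constants are studied in [10], and the duality between Cheeger problems and vector fields is due to Strang [18]. The use of shears to generate divergence-free fields follows an idea of Andersén [2]. The general upper bound in Theorem 3 uses the $MM^*$ estimate of Bizeul [5].

Section 2 develops the dual approximation, and Section 3 proves its completeness. Section 4 evaluates the worst-case loss, and Section 5 works through a three-stage example.

**Notation** Throughout, $d\ge2$. A convex body is a compact convex set with nonempty interior. We write $\sigma_Z(u)=\max_{\zeta\in Z}u^\top\zeta$ for the support function of $Z$. If $0\in\operatorname{int}Z$, then $\|\cdot\|_Z$ is its gauge and $Z^\circ$ its polar. The Euclidean norm is $|\cdot|$, and $q_+=\max\{q,0\}$. The distributional gradient of $q$ is $Dq$, and $BV$ denotes the functions of bounded variation [1]. Infeasible minimization problems have value $+\infty$.

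## 2 Decision problems with linear observations

The uncertain parameter $\xi$ ranges over a convex body $\Xi\subset\mathbb R^d$. Each decision $x_j$, $j=1,\dots,n$, has an *observation matrix* $O_j$ with $d$ columns. A policy $x$ is *admissible* if every $x_j$ is a Borel function of $O_j\xi$. A here-and-now decision has $O_j=0$. In a multistage problem, $O_j\xi$ is the history available when $x_j$ is chosen. In a decentralized problem the observations need not be nested.

For a probability measure $\mathbb P$ on $\Xi$ with mean $\bar\xi$, we consider the stochastic program

$$
\begin{array}{ll}\text{minimize}&\mathbb E\big(c^\top x(\xi)\big)\\ \text{subject to}& x\text{ admissible and integrable},\\ &Ax(\xi)\le b+B\xi\quad\mathbb P\text{-a.s.}\end{array}\tag{$\mathcal{SP}$}
$$

In the robust problem, $c_j=0$ unless $O_j=0$. As usual, a worst-case cost is modelled by a here-and-now epigraph variable.

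$$
\begin{array}{ll}\text{minimize}&c^\top x\\ \text{subject to}& x\text{ admissible and bounded on }\Xi,\\ &Ax(\xi)\le b+B\xi\quad\forall\xi\in\Xi\end{array}\tag{$\mathcal{RO}$}
$$

We impose no sign, recourse or strict feasibility conditions. The optimal value of the problem under consideration is denoted by $V$. For every $\mathbb P$ on $\Xi$, problem $\mathcal{SP}$ is a relaxation of $\mathcal{RO}$.

### 2.1 Primal approximation

An affine rule $x_0+X(\xi-\bar\xi)$ is admissible if and only if the $j$th row of $X$ lies in the row space of $O_j$ for every $j$. Let $\mathcal X$ be the space of these matrices. For $Z\subset\mathbb R^d$ put

$$
U(Z)=\inf\left\{c^\top x_0:\ x_0\in\mathbb R^n,\ X\in\mathcal X,\ \ A\big(x_0+X(\zeta-\bar\xi)\big)\le b+B\zeta\ \ \forall\zeta\in Z\right\}.
$$

This value is nondecreasing in $Z$, and $V\le U(\Xi)$. For a robust problem it does not depend on $\bar\xi$.

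### 2.2 Dual approximation

A bounded Borel function $g:\Xi\to\mathbb R^d$ is called a *score* for $\mathbb P$ if there is an integrable function $q$, vanishing outside $\Xi$, with $\int q=1$ and

$$
\mathbb E\big(\varphi(\xi)\,g(\xi)\big)=\int q\,\nabla\varphi\,\mathrm d\xi\qquad\forall\varphi\in C^1(\mathbb R^d).\tag{2.1}
$$

Equivalently, $Dq=-g\,\mathbb P$. The classical score $-\nabla\ln p$ of a density $p$ corresponds to $q=p$. Allowing $q\neq p$ is what permits bounded scores on a compact set.

**Proposition 1** *Every score satisfies $\mathbb E(g)=0$ and $\mathbb E(\xi g^\top)=I$. Moreover, $\mathbb E(xg^\top)\in\mathcal X$ for every integrable admissible policy $x$.*

*Proof* The two identities follow from (2.1) with $\varphi=1$ and $\varphi=\xi_i$. Fix $j$ and $w\in\ker O_j$, and consider the finite signed measure $\nu=(w^\top g)\mathbb P$. For smooth $f$, (2.1) gives

$$
\int f(O_j\xi)\,\mathrm d\nu=\int q\,(O_jw)^\top\nabla f(O_j\xi)\,\mathrm d\xi=0 .
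$$

Hence the image of $\nu$ under $O_j$ is zero, and $\nu$ annihilates all bounded Borel functions of $O_j\xi$. By truncation and dominated convergence, $\mathbb E(x_j\,w^\top g)=0$. Thus $\mathbb E(x_jg)$ is orthogonal to $\ker O_j$. □

We dualize the constraints of $\mathcal{SP}$ and admit only multipliers of the form $y=y_0+Yg$ that are almost surely nonnegative. This gives the lower bound

$$
L_g=\inf_{x}\ \sup_{y_0,Y}\ \mathbb E\Big(c^\top x+(y_0+Yg)^\top(Ax-b-B\xi)\Big)\ \le\ V,
$$

where $x$ ranges over the integrable admissible policies. Define

$$
Z_g=\left\{\zeta\in\mathbb R^d:\ 1+(\zeta-\bar\xi)^\top g(\xi)\ge0\ \ \mathbb P\text{-a.s.}\right\}.
$$

**Proposition 2** *For every score $g$ we have $L_g=U(Z_g)$.*

*Remark 1* The dual rules of [11] correspond to $g=\Sigma^{-1}(\xi-\bar\xi)$, where $\Sigma$ is the covariance matrix. This function satisfies the two identities of Proposition 1. Linear conditional expectations are what secures the last assertion for it. For a score, that assertion is automatic.

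*Proof* Suppose that the scalar rule $\alpha+\eta^\top g$ is almost surely nonnegative. Its mean $\alpha$ is then nonnegative. If $\alpha=0$, then $\eta^\top g=0$ almost surely, and so $\eta=\mathbb E(\xi g^\top)\eta=0$. The nonnegative scalar rules are therefore the nonnegative multiples of

$$
\rho_\zeta=1+(\zeta-\bar\xi)^\top g,\qquad\zeta\in Z_g .
$$

It follows that $L_g$ is the infimum of $\mathbb E(c^\top x)$ subject to $\mathbb E\big(\rho_\zeta(Ax-b-B\xi)\big)\le0$ for all $\zeta\in Z_g$.

Put $x_0=\mathbb E(x)$ and $X=\mathbb E(xg^\top)$. By Proposition 1, $X\in\mathcal X$ and

$$
\mathbb E(\rho_\zeta)=1,\qquad\mathbb E(\rho_\zeta\xi)=\zeta,\qquad\mathbb E(\rho_\zeta x)=x_0+X(\zeta-\bar\xi).
$$

The objective and the constraints thus become those of $U(Z_g)$. Every pair $(x_0,X)\in\mathbb R^n\times\mathcal X$ arises in this way, namely from the policy $x_0+X(\xi-\bar\xi)$. □

### 2.3 Tractable reformulation of dual approximation

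We now construct scores for which $Z_g$ contains an explicit set.

**Proposition 3** *Let the centroid of $\Xi$ be the origin.*

*(i) Some probability measure on $\Xi$ has a score with $Z_g\supset-\Xi/d$.*

*(ii) The uniform distribution on $\Xi$ has a score with $Z_g\supset-\Xi/(d+1)$.*

*Proof* (i) Let $S$ be surface measure on $\partial\Xi$ and $\mathsf n$ the outer unit normal, so that $\xi^\top\mathsf n=\sigma_\Xi(\mathsf n)$ for $S$-almost all $\xi$. Put

$$
\mathbb P=\frac{\sigma_\Xi(\mathsf n)}{d\operatorname{vol}\Xi}\,S,\qquad g=\frac{d\,\mathsf n}{\sigma_\Xi(\mathsf n)},\qquad q=\frac{1_\Xi}{\operatorname{vol}\Xi}.
$$

The divergence theorem gives (2.1). It also gives $\int\xi^\top\mathsf n\,\mathrm dS=d\operatorname{vol}\Xi$ and $\int\xi_i\,\xi^\top\mathsf n\,\mathrm dS=(d+1)\int_\Xi\xi_i\,\mathrm d\xi=0$. Hence $\mathbb P$ is a probability measure with mean zero. Since $g\in d\,\Xi^\circ$, we have $1+\zeta^\top g\ge0$ for all $\zeta\in-\Xi/d$.

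(ii) Take $q=(d+1)(1-\|\xi\|_\Xi)_+/\operatorname{vol}\Xi$. Its integral is one because $\mathbb E\|\xi\|_\Xi=d/(d+1)$. The associated score is $g=(d+1)\nabla\|\xi\|_\Xi$, which lies in $(d+1)\Xi^\circ$ almost everywhere. □

**Proposition 4** *Let $\mathbb P$ have a log-concave density $p$, let $K$ be the closure of $\{p\ge e^{-d}\sup p\}$, and let $\xi_0\in\operatorname{int}K$. Then $\mathbb P$ has a score with $Z_g\supset\bar\xi-(K-\xi_0)/(16d)$.*

*Proof* Translate so that $\xi_0=0$. Put $\tau=1+1/d$ and $\beta=d/(1-\tau^{-d})$, and note that $\beta\le9d/5$. Define

$$
q(\xi)=\beta\int_1^\tau p(t\xi)\,\frac{\mathrm dt}t .
$$

This function vanishes outside $\Xi$ and has integral one. For $y\in\operatorname{int}K$, $z\in\mathbb R^d$ and $\delta\in[0,1]$, log-concavity gives

$$
p\big((1-\delta)z+\delta y\big)\ge e^{-\delta d}p(z).\tag{2.2}
$$

Taking $y=0$, $z=t\xi$ and $\delta=1-1/t$ yields $p(t\xi)\le e\,p(\xi)$ for $t\in[1,\tau]$. In particular, $q\le\beta e\,p/d$.

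Fix $y\in\operatorname{int}K$ and a small $\varepsilon>0$. With $s=t/(1-t\varepsilon)$ we have

$$
t(\xi+\varepsilon y)=(1-t\varepsilon)\,s\xi+t\varepsilon y,\qquad\frac{\mathrm dt}t=\frac{\mathrm ds}{s(1+s\varepsilon)} .
$$

We apply (2.2), change variables, and discard the range $s>\tau$. This gives

$$
q(\xi+\varepsilon y)\ge e^{-\tau\varepsilon(d+1)}\beta\int_{1/(1-\varepsilon)}^{\tau}p(s\xi)\frac{\mathrm ds}s\ge e^{-\tau\varepsilon(d+1)}\Big(q(\xi)-\beta e\,p(\xi)\ln\tfrac1{1-\varepsilon}\Big).
$$

Therefore $q(\xi)-q(\xi+\varepsilon y)\le\beta e\,p(\xi)\big(\tau^2\varepsilon+\ln\frac1{1-\varepsilon}\big)$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we obtain in the sense of distributions

$$
-y^\top Dq\le\beta e(\tau^2+1)\,p\le16\,d\,p .
$$

As $y$ ranges over a neighbourhood of the origin, this shows that $Dq=-gp$ for a bounded function $g$. It also shows that $y^\top g\le16d$ almost surely for each $y\in K$, which is the claim. □

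If $\Xi=\{\xi:W\xi\le r\}$ and $\bar\xi=0$, the usual robust counterpart [3] represents $U(\theta\Xi)$, for any $\theta\in\mathbb R$, as the linear program

$$
\begin{array}{ll}\text{minimize}&c^\top x_0\\ \text{subject to}&x_0\in\mathbb R^n,\ X\in\mathcal X,\ \Lambda\ge0,\\ &\Lambda W=\theta(AX-B),\quad Ax_0+\Lambda r\le b .\end{array}\tag{2.3}
$$

Propositions 2–4 now give the main result of this section.

**Theorem 1** *Let $\Xi$ be a convex body with centroid at the origin, and let the observation matrices be arbitrary.*

*(a) Every robust problem $\mathcal{RO}$ satisfies*
$$U(-\Xi/d)\le V\le U(\Xi).$$

*(b) If $\mathbb P$ is uniform on $\Xi$, then $\mathcal{SP}$ satisfies $U(-\Xi/(d+1))\le V\le U(\Xi)$.*

*(c) If $\mathbb P$ has a log-concave density, then $\mathcal{SP}$ satisfies $U\big(\bar\xi-(K-\xi_0)/(16d)\big)\le V$, with $K$ and $\xi_0$ as in Proposition 4.*

*For polyhedral $\Xi$, the upper and lower bounds in (a) and (b) are instances of the linear program (2.3) that differ only in $\theta$.*

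*Remark 2* In (a) the centroid need only be known approximately. Suppose that the true centroid $\gamma$ satisfies $(d+1)\gamma\in\varepsilon\Xi$ for some $\varepsilon\in(0,1)$. Then $-(1-\varepsilon)\Xi/d\subset\gamma-(\Xi-\gamma)/d$, so $\theta=-(1-\varepsilon)/d$ still gives a lower bound.

## 3 Completeness of the dual approximation

We call a convex body $Z$ a *surrogate* for $\Xi$ if $U(Z)\le V$ for every robust problem on $\Xi$, whatever its size, data and observation matrices. In other words, if a policy is feasible on $\Xi$, then affine rules with the same observations do at least as well on $Z$. By Theorem 1, $-\Xi/d$ is a surrogate when the centroid is the origin. In this section we determine all surrogates up to translation.

### 3.1 Surrogates from scores

For a convex body $Z$ and an integrable function $q$ with compact support, define

$$
J_Z(q)=\sup\Big\{-\int q\operatorname{div}v\,\mathrm d\xi:\ v\in C^1(\mathbb R^d;\mathbb R^d)\text{ takes values in }Z\Big\},
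$$

$$
h(\Xi,Z)=\inf\Big\{J_Z(q):\ q\ge0,\ \ q=0\text{ outside }\Xi,\ \ \int q=1\Big\}.
$$

By the coarea formula, $h(\Xi,Z)$ is the least ratio of anisotropic perimeter to volume among the subsets of $\Xi$, that is, an anisotropic Cheeger constant. It is monotone and positively homogeneous in $Z$. It is also invariant under translations of $Z$, so we may assume that $0\in\operatorname{int}Z$. We use the following standard facts [1, 9].

(F1) $J_Z(q)$ is finite if and only if $q\in BV$. In that case $J_Z(q)=\int\sigma_Z(\nu)\,\mathrm d|Dq|$, where $Dq=\nu|Dq|$ is the polar decomposition.

(F2) $J_Z$ is lower semicontinuous along $L^1$-convergent sequences with uniformly bounded supports. By compactness in $BV$, the infimum defining $h$ is attained.

(F3) $J_Z(q_+)\le J_Z(q)$. For smooth $q$ this follows from (F1) and $\sigma_Z\ge0$. The general case follows from (F2), because mollification does not increase $J_Z$.

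(F4) For $q\ge0$, the anisotropic Sobolev inequality $J_Z(q)\ge d\,(\operatorname{vol}Z)^{1/d}\|q\|_{L^{d/(d-1)}}$ holds.

**Proposition 5** *If $h(\Xi,Z)\le1$, then some probability measure on $\Xi$ has a score $g$ for which $Z_g$ contains a translate of $Z$. This translate is a surrogate.*

*Proof* Let $q$ attain $h=h(\Xi,Z)$, which is positive by (F4). Put

$$
\mathbb P=\frac{\sigma_Z(\nu)}h\,|Dq|,\qquad g=-\frac{h\,\nu}{\sigma_Z(\nu)} .
$$

By (F1), $\mathbb P$ is a probability measure on $\Xi$. The function $g$ is bounded, and $Dq=-g\mathbb P$. For $\eta\in Z$ we have $1+\eta^\top g\ge1-h\ge0$. Hence $\bar\xi+Z\subset Z_g$, and Proposition 2 applies. □

### 3.2 Worst-case instances

Let $\Pi$ be a polytope with vertices $u_1,\dots,u_N$ and $0\in\operatorname{int}\Pi$. Let $\kappa>1$, and let $(a_j,w_j)$ be finitely many pairs of vectors with $a_j^\top w_j=0$. Consider the robust problem with zero cost and constraints

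$$
\lambda(\xi)\ge0,\qquad\sum_i\lambda_i(\xi)=1,\qquad\sum_i\lambda_i(\xi)\,u_i=-\frac\kappa d\,\xi+\sum_j s_j(a_j^\top\xi)\,w_j .\tag{3.1}
$$

The decisions $\lambda_i$ observe all of $\xi$, while $s_j$ observes only the scalar $a_j^\top\xi$.

**Lemma 1** *No admissible affine rule satisfies (3.1) on a translate of $\Pi$.*

*Proof* Suppose that such a rule is feasible on $z+\Pi$. This set has nonempty interior, so the equations in (3.1) hold identically. Differentiating the last one gives

$$
\sum_iu_i\nabla\lambda_i^\top=-\frac\kappa dI+\sum_j s_j'\,w_ja_j^\top ,
$$

where $s_j'$ is the slope of $s_j$. Each matrix $w_ja_j^\top$ has trace zero, so $\sum_iu_i^\top\nabla\lambda_i=-\kappa$. We arrive at the contradiction

$$
0\le\sum_i\lambda_i(z+u_i)=\sum_i\lambda_i(z)+\sum_iu_i^\top\nabla\lambda_i=1-\kappa<0 .\qquad\square
$$

The next result shows that nonlinear rules can satisfy (3.1) on $\Xi$ whenever $\kappa$ is below the Cheeger constant.

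**Proposition 6** *If $1<\kappa<h(\Xi,\Pi)$, then the pairs $(a_j,w_j)$ can be chosen so that (3.1) has a bounded admissible solution on $\Xi$.*

*Proof* In $C(\Xi;\mathbb R^d)$, let $\mathcal S$ be the linear span of the shear fields $w\cos(a^\top\xi)$ and $w\sin(a^\top\xi)$ with $a^\top w=0$. Let $\mathcal G$ be the open convex set of fields with values in $\operatorname{int}\Pi$, and put $v_0(\xi)=-(\kappa/d)\xi$.

It suffices to show that $v_0+\mathcal S$ meets $\mathcal G$. A field $v$ in the intersection supplies the pairs $(a_j,w_j)$ and the rules $s_j$. We can then take $\lambda(\xi)$ to be the barycentric coordinates of $v(\xi)$ in a fixed triangulation of $\Pi$ on its vertices.

Suppose that the two sets are disjoint. By the Hahn–Banach and Riesz theorems, there is a nonzero $\mathbb R^d$-valued measure $\mu$ on $\Xi$ that annihilates $\mathcal S$ and satisfies

$$
\int v^\top\mathrm d\mu\le\int v_0^\top\mathrm d\mu\qquad\text{for all continuous }v:\Xi\to\Pi .\tag{3.2}
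$$

Since $\mu$ annihilates $\mathcal S$, its Fourier transform satisfies $w^\top\hat\mu(a)=0$ whenever $w\perp a$. For a given frequency $a$ with coordinates $a^{(1)},\dots,a^{(d)}$, take $w=a^{(l)}e_k-a^{(k)}e_l$. This shows that $\partial_l\mu_k=\partial_k\mu_l$ in the sense of distributions on $\mathbb R^d$. By the Poincaré lemma, $\mu=Dq$ for a distribution $q$. As its gradient is a measure, $q$ is a function that is locally of bounded variation.

The complement of $\Xi$ is connected because $d\ge2$, so $q$ is constant there. After subtracting this constant, $q$ vanishes outside $\Xi$. For $v\in C^1$ we then have $\int v^\top\mathrm d\mu=-\int q\operatorname{div}v$. Since $\operatorname{div}v_0=-\kappa$, inequality (3.2) implies

$$
J_\Pi(q)\le\kappa\int q .
$$

The left-hand side is positive by (F1), because $Dq\ne0$. Hence $\int q_+\ge\int q>0$, and (F3) yields

$$
h(\Xi,\Pi)\le\frac{J_\Pi(q_+)}{\int q_+}\le\kappa .
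$$

This contradicts the assumption. □

**Proposition 7** *We have $h(\Xi,Z)\ge d\,(\operatorname{vol}Z/\operatorname{vol}\Xi)^{1/d}$. Equality holds if and only if $Z$ is a translate of a positive multiple of $-\Xi$.*

*Proof* Let $q$ be a minimizer. Hölder's inequality gives $1\le\|q\|_{L^{d/(d-1)}}(\operatorname{vol}\Xi)^{1/d}$, and the bound follows from (F4). If equality holds, then $q=1_\Xi/\operatorname{vol}\Xi$, and so

$$
\int_{\partial\Xi}\sigma_{-Z}(\mathsf n)\,\mathrm dS=d\,(\operatorname{vol}Z)^{1/d}(\operatorname{vol}\Xi)^{(d-1)/d}.
$$

This is the case of equality in Minkowski's first inequality, which for convex bodies forces $-Z$ to be a positive homothet of $\Xi$ [16, Section 7.2]. Conversely, $q=1_\Xi/\operatorname{vol}\Xi$ gives $J_{-\Xi}(q)=d$. □

We collect the results of this section.

**Theorem 2** *For convex bodies $\Xi,Z\subset\mathbb R^d$, the following statements are equivalent.*

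*(i) $h(\Xi,Z)\le1$.*

*(ii) Some translate of $Z$ is a surrogate for $\Xi$.*

*(iii) For every feasible robust problem on $\Xi$, some admissible affine rule is feasible on some translate of $Z$.*

*Every surrogate has volume at most $d^{-d}\operatorname{vol}\Xi$, and only translates of $-\Xi/d$ attain this volume. Moreover, if $\theta>1/d$, then (iii) fails for $Z=-\theta\Xi$ already for a problem in which all decisions observe $\xi$.*

*Proof* Proposition 5 shows that (i) implies (ii), and (ii) implies (iii) by definition.

Suppose that (i) fails, and translate so that $0\in\operatorname{int}Z$. Choose a polytope $\Pi$ with $(1-\varepsilon)Z\subset\Pi\subset Z$. For small $\varepsilon$ we have $h(\Xi,\Pi)>1$. Proposition 6 and Lemma 1 then give a problem that violates (iii).

The statement on volumes follows from (i) and Proposition 7.

For the last statement, let $0\in\operatorname{int}\Xi$ and $Z=-\theta\Xi$. Choose $\Pi$ as above, with $\varepsilon$ so small that $\kappa=(1-\varepsilon)\theta d>1$. Then $-(\kappa/d)\Xi\subset\Pi$, so (3.1) is feasible without any decisions $s_j$. Lemma 1 applies again. □

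*Remark 3* A surrogate must work for all observation matrices. For one fixed observation structure, larger sets may give valid bounds. In particular, we do not claim that Theorem 1 dominates the bound of [11] where both apply.

## 4 Worst-case loss of linear decision rules

Let $\Gamma(\Xi)$ be the least number $\Gamma>0$ such that some translate of $\Xi/\Gamma$ is a surrogate for $\Xi$. This is the factor by which the uncertainty must be scaled down before affine rules match arbitrary policies in all robust problems on $\Xi$. By Theorem 2,

$$
\Gamma(\Xi)=h(\Xi,\Xi).
$$

The quantity $\Gamma$ is invariant under invertible affine maps. Proposition 7 shows that $\Gamma(\Xi)\ge d$, with equality exactly when $\Xi$ is a translate of $-\Xi$. It remains to see how large $\Gamma$ can be on asymmetric sets.

**Proposition 8** *Let $0\in\operatorname{int}\Xi$, let $G$ be a standard Gaussian vector in $\mathbb R^d$, and put $\ell=\mathbb E\|G\|_\Xi$ and $\ell^*=\mathbb E\,\sigma_\Xi(G)$. Then $\Gamma(\Xi)\le17\,\ell\,\ell^*$.*

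*Proof* For $u\in\Xi^\circ$ we have $\|G\|_\Xi\ge(u^\top G)_+$, and so $|u|\le\sqrt{2\pi}\,\ell$. In the same way, $|\xi|\le\sqrt{2\pi}\,\ell^*$ for $\xi\in\Xi$. Therefore $\sigma_\Xi(-u)\le2\pi\ell\ell^*$ for all $u\in\Xi^\circ$.

Let $\phi$ be the density of $G/(2\ell)$, and put $q=\phi\,(1-\|\xi\|_\Xi)_+$. Then $\int q\ge1-\mathbb E\|G/(2\ell)\|_\Xi=1/2$. We have $\nabla\phi=-4\ell^2\xi\phi$, and $\nabla\|\xi\|_\Xi\in\Xi^\circ$ almost everywhere. Subadditivity of $\sigma_\Xi$ gives

$$
J_\Xi(q)\le\int\phi\,\sigma_\Xi(-4\ell^2\xi)\,\mathrm d\xi+\int_\Xi\phi\,\sigma_\Xi(-\nabla\|\xi\|_\Xi)\,\mathrm d\xi\le2\ell\ell^*+2\pi\ell\ell^* .
$$

Hence $h(\Xi,\Xi)\le(4+4\pi)\ell\ell^*\le17\ell\ell^*$. □

**Proposition 9** *If $\Xi$ is a $d$-dimensional simplex, then $\Gamma(\Xi)\ge\frac{d+1}2\ln\frac{d+1}2$.*

*Proof* Put $k=d+1$ and $a=k\ln(k/2)$. We take $\Xi=\{\xi\in\mathbb R^k:\xi\ge0,\ \sum_i\xi_i=1\}$ and work in its affine hull. The smooth field

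$$
v_i(\xi)=\frac{e^{-a\xi_i}}{\sum_je^{-a\xi_j}}
$$

takes values in $\Xi$. Its Jacobian $-a(\operatorname{diag}v-vv^\top)$ is symmetric and annihilates the all-ones vector. Its divergence within the affine hull is therefore $-a(1-|v|^2)$.

For $\xi\in\Xi$, Jensen's inequality gives $\sum_je^{-a\xi_j}\ge ke^{-a/k}=2$. Hence $v_i\le1/2$ for all $i$, and $|v|^2\le1/2$. Thus $-\operatorname{div}v\ge a/2$ on $\Xi$. It follows that $J_\Xi(q)\ge a/2$ for every probability density $q$ on $\Xi$. □

For the general upper bound we use the following result. Let $M(K)$ and $M^*(K)$ denote the averages of $\|\cdot\|_K$ and $\sigma_K$ over the unit sphere. Bizeul [5, Corollary 1.5] proves that

$$
M(K)\,M^*(K)\le C_0\ln d\tag{4.1}
$$

for every isotropic convex body $K\subset\mathbb R^d$, where $C_0$ is a universal constant. Here isotropic means that the uniform distribution on $K$ has mean zero and identity covariance. Every convex body has an isotropic affine image, and $\ell\ell^*=(\mathbb E|G|)^2MM^*\le d\,MM^*$. Combining (4.1) with Theorem 2 and Propositions 7–9, we obtain our last theorem.

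**Theorem 3** *There is a universal constant $C$ such that every convex body $\Xi\subset\mathbb R^d$ satisfies*

$$
d\le\Gamma(\Xi)=h(\Xi,\Xi)\le C\,d\ln d .
$$

*The lower bound is attained if and only if $\Xi$ is centrally symmetric. In that case the factor remains exactly $d$ if only multistage problems, or only two-stage problems, are considered. The upper bound is attained up to a constant factor by the simplex.*

*Remark 4* Only the upper bound depends on (4.1). The earlier estimate of Bizeul and Klartag [6] gives $Cd\ln^3d$ in its place.

*Remark 5* In two-stage robust problems, affine rules are optimal on a simplex [4]. With decentralized observations, the simplex is a worst case up to a constant. The instances behind this statement use non-nested observations. For multistage problems, Theorem 3 places the worst loss over all convex bodies between $d$ and $Cd\ln d$, and we have not determined its exact order.

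*Remark 6* Theorem 1 also yields a cost ratio. Suppose that $\Xi=-\Xi$ and $b\le0$. If an affine rule $x$ is feasible on $\Xi/d$, then $d\,x(\xi/d)$ is feasible on $\Xi$. Hence $U(\Xi)\le d\,V$ for every such robust problem, regardless of the observation matrices and of the signs in $A$, $B$ and $c$.

## 5 Example

Consider a three-stage problem in which $(\xi_1,\xi_2)$ is revealed at the second stage and $\xi_3$ at the third. The uncertainty set is the parallelepiped

$$
\Xi=\left\{\xi\in\mathbb R^3:\ |\xi_1+\xi_3|\le1,\ \ |\xi_2+\xi_3|\le1,\ \ |\xi_3|\le1\right\}.
$$

No distribution with support $\Xi$ has linear conditional expectations. To see this, suppose that $\mathbb E(\xi_3\mid\xi_1,\xi_2)=f(\xi_1,\xi_2)$ with $f$ affine. By convexity, $(\xi_1,\xi_2,f(\xi_1,\xi_2))\in\Xi$ almost surely. By continuity, this holds on the whole projection of $\Xi$. Above each of the points $(2,0)$, $(0,2)$ and $(2,2)$, the set $\Xi$ contains only $\xi_3=-1$, so $f\equiv-1$. Above $(-2,0)$, however, it contains only $\xi_3=1$. Thus [11, Theorem 3] does not apply on $\Xi$, whichever distribution is chosen.

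Let $\mathbb P$ be uniform on $\Xi$, and let $u_1,\dots,u_8$ be the vertices of $\Xi$. A second-stage correction $s$ is followed by third-stage activities $\lambda$ that cover the remaining imbalance:

$$
\begin{array}{ll}\text{minimize}&\mathbb E\big(\sum_i\lambda_i(\xi)\big)\\ \text{subject to}&\lambda(\xi)\ge0,\quad\sum_i\lambda_i(\xi)\,u_i=\xi+s(\xi_1,\xi_2)\,e_3\quad\mathbb P\text{-a.s.}\end{array}
$$

For a given $s$, the least cost is $\mathbb E\|\xi+se_3\|_\Xi$. The choice $s=0$ shows that $V\le3/4$.

Now let an admissible affine rule be feasible on $-\theta\Xi$, where $\theta>0$. As in Lemma 1, we find $\sum_iu_i^\top\nabla\lambda_i=3$, because $s$ does not depend on $\xi_3$. Hence

$$
0\le\sum_i\lambda_i(-\theta u_i)=\sum_i\lambda_i(0)-3\theta ,
$$

which shows that $U(-\theta\Xi)\ge3\theta$. With $\theta=1/4$, Theorem 1(b) gives $V=U(-\Xi/4)=3/4$. By symmetry and homogeneity, $U(\Xi)=3$.

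If $s$ were allowed to observe $\xi_3$, the cost would be half the range of three independent uniform variables on $[-1,1]$, which has mean $1/2$. The bounds therefore compare as follows.

| Mean-value bound | Perfect information bound | Theorem 1(b) | Optimal value | Linear decision rules |
|---|---|---|---|---|
| $0$ | $1/2$ | $3/4$ | $3/4$ | $3$ |

The same calculation without $s$ applies to every $d$-dimensional polytope with centroid at the origin. It gives $V=d/(d+1)$ and $U(-\theta\Xi)\ge\theta d$. The constant $1/(d+1)$ in Theorem 1(b) therefore cannot be increased for any polytope.
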